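# ETH-Tight Bounds for Diameter-Based Reclustering with Five or More Clusters

Claude

*Autonomous unpublished manuscript*

## Abstract

The diameter-based reclustering problem asks whether $n$ objects can be regrouped into $k$ clusters that respect a diameter bound on each of $\ell$ attributes. Kuo et al. (2017) showed that it is NP-complete for $\ell=2$, and also for every $k\ge3$ when $\ell$ is unbounded. We determine how its cost depends on both parameters together. Under the Exponential Time Hypothesis (ETH), for every $k\ge5$ and every $\ell\ge2$, the best exponent of the running time is $\Theta(\ell k^{1-1/\ell})$, with constants independent of $k$ and $\ell$. For four clusters we obtain the weaker lower bound $\Omega(\ell/\log\ell)$. If the number of objects that change cluster is also limited, then under ETH the exponent is $\Theta(k\ell)$ for $k\ge5$ and $\ell\ge16$.

## Introduction

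Suppose a hospital has divided its patients into $k$ study groups and finds that some groups vary too widely in age, weight or other measurements. It sets a limit on the spread of each of $\ell$ measurements and asks for new groups that obey these limits. Kuo et al. (2017) identified this question as the feasibility problem underlying minimal clustering modification. They proved that it is NP-complete when $\ell=2$ and $k$ is unbounded, and when $k\ge3$ is fixed and $\ell$ is unbounded.

The hospital, however, has a particular $k$ and a particular $\ell$. For every such pair the problem is polynomial, so the relevant question is the degree of the polynomial. The earlier lower bounds we know of hold one parameter fixed and let the other grow. They do not say whether the costs of many clusters and of many attributes add or multiply. We show that under ETH they multiply.

Our contributions are as follows.

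- We give a single reduction from 3-SAT for all $k\ge5$ and $\ell\ge2$. Under ETH it forces an exponent of $\Omega(\ell k^{1-1/\ell})$. In particular, five clusters already need an exponent linear in $\ell$.
- We prove a matching upper bound whose constant does not depend on $\ell$.
- For $k=4$ we prove a lower bound of $\Omega(\ell/\log\ell)$ under ETH. This leaves a logarithmic gap.
- For $k\ge5$ and $\ell\ge16$ we show that a budget on the number of moved objects raises the exponent to $\Theta(k\ell)$ under ETH.

After reviewing earlier work we state the theorems and describe the constraint formulation behind the lower bounds. All proofs are in the Appendix.

## Related Work

After rescaling the attributes, reclustering is the problem of covering points by $k$ axis-parallel unit cubes. This is the decision version of continuous $k$-center in the maximum norm.

**Fixed dimension.** NP-completeness in the plane goes back to Fowler, Paterson, and Tanimoto (1981), and Marx (2005) proved W[1]-hardness in $k$. Agarwal and Procopiuc (2002) gave an $n^{O(k^{1-1/\ell})}$ algorithm for each fixed $\ell$, often quoted as $n^{O(\ell k^{1-1/\ell})}$. Building on Marx and Sidiropoulos (2014), Chitnis and Saurabh (2022) excluded time $f(k)n^{o(k^{1-1/\ell})}$ under ETH when centers must be input points. They asked whether the algorithm is also optimal for the continuous problem. Blank et al. (2026) proved that it is for the Euclidean norm in each fixed dimension. These lower bounds do not address the factor $\ell$ in the exponent.

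Our construction for bounded $\ell$ uses anchor points and closed chains of cubes, in the manner of Marx (2005) and Blank et al. (2026). The main new construction is the one for large $\ell$.

**Fixed number of clusters.** Megiddo (1990) proved NP-completeness for three cubes in unbounded dimension. Cabello et al. (2011) solved that case in time $O(6^\ell\ell n\log(\ell n))$ and proved that four cubes are W[1]-hard in $\ell$. They also excluded time $n^{o(\ell)}$ under ETH, but for two Euclidean balls rather than for cubes.

**Techniques.** Routing a formula through a graph to obtain ETH bounds is due to Marx (2010); see also Curticapean et al. (2024). Our Lemma 1 is a version of this method, using random intermediate destinations (Valiant and Brebner 1981) and conditional expectations (Raghavan 1988). We also use superimposed codes (Kautz and Singleton 1964). The separator argument in our upper bound is in the spirit of the dichotomy of Indyk (2001) between a dense box and a sparse coordinate cut.

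## Complexity of Reclustering in Both Parameters

We study the following problem of Kuo et al. (2017).

**Given:** $n$ objects with $\ell$ rational attributes, positive bounds $\delta_1,\dots,\delta_\ell$, and a partition into $k$ clusters that violates some bound. Different objects may have equal attributes.

**Requirement:** Decide whether some partition into $k$ clusters gives every cluster diameter at most $\delta_i$ along attribute $i$, for all $i$.

Write $|I|$ for the length of an instance and put
$$\tau=\ell k^{1-1/\ell}.$$
All constants hidden in $O$, $\Omega$ and $\Theta$ below are absolute. Distances are in the maximum norm unless stated otherwise.

**Hardness for each pair of parameters.** The main result is an unconditional reduction.

**Theorem (1).** *Given $k\ge5$, $\ell\ge2$ and a 3-CNF formula with $M$ clauses, one can construct in deterministic time*
$$(k\ell M)^{O(1)}\,2^{O(M/\tau)}$$
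*a reclustering instance with $k$ clusters and $\ell$ attributes that is feasible if and only if the formula is satisfiable. For $k=4$ the same holds with $\ell/\log\ell$ in place of $\tau$.*

The reduction is polynomial when $\ell=2$ and $k=\Theta(M^2)$, and when $k\ge4$ is fixed and $\ell=\Theta(M^2)$. It therefore contains the first hardness theorem of Kuo et al., and their second for $k\ge4$.

**A matching algorithm.** Tightness requires an upper bound with no hidden dependence on $\ell$, so we prove one.

**Theorem (2).** *For $\ell\ge2$, reclustering can be solved in time $n^{200\tau}|I|^{O(1)}$.*

For fixed $k$ and $\ell$, the *exponent* of the problem is the infimum of all $x\ge1$ for which it has a deterministic $O(|I|^x)$ algorithm. In this definition only, the leading constant may depend on $k$, $\ell$ and $x$.

**Corollary (1).** *Under ETH, the exponent of reclustering is $\Theta(\ell k^{1-1/\ell})$ for all $k\ge5$ and $\ell\ge2$. For $k=4$ it lies between $\Omega(\ell/\log\ell)$ and $O(\ell)$.*

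For $k\le3$ the exponent is $O(1)$ by the algorithm of Cabello et al. (2011).

**Minimal modification.** In the *budgeted* problem the clusters are numbered, the input includes an integer $B$, and at most $B$ objects may change their cluster number. This is the decision version of the objective of Kuo et al.

**Theorem (3).** *Under ETH, the exponent of budgeted reclustering is $\Theta(k\ell)$ for all $k\ge5$ and $\ell\ge16$.*

## Threshold Constraint Formulation

The lower bounds spread a Boolean formula over a graph, express the result by threshold constraints, and turn each constraint into a point.

### Variables and Constraints

**Slots.** Let $H$ be a graph with $S$ vertices, called *slots*. A *routing* lists, for each ordered pair $s,s'$ of slots, the distribution of a random connected set $W(s,s')$ containing both. It has *congestion* $\rho$ if every slot lies in $W(s,s')$ with probability at most $\rho$ when $s$ and $s'$ are independent and uniform.

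**Lemma 1.** *Given such a routing and a 3-CNF formula with $M$ clauses, one can compute in polynomial time a home slot for each clause and a set $V_s$ of Boolean variables for each slot, such that:*

- *the variables of each clause belong to the set at its home;*
- *the slots whose sets contain any given variable are connected in $H$;*
- $|V_s|=O(\rho M+\log S)$ *for all $s$.*

The *values* of $s$ are the assignments to $V_s$ that satisfy the clauses with home $s$. If a slot has no value, we output a trivial no-instance. Otherwise number its values $2,4,\dots,2N_s$, and put
$$N=2^{\max_s|V_s|}=S^{O(1)}2^{O(\rho M)}.$$
By connectivity, the formula is satisfiable exactly when values can be chosen so that adjacent slots agree on their shared variables.

For an edge $ss'$, number the assignments to $V_s\cap V_{s'}$ by even integers in $[2,2N]$. Let $f(a)$ and $f'(b)$ be the numbers of the restrictions of a value $a$ of $s$ and a value $b$ of $s'$. Agreement then means $f(a)=f'(b)$.

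**Rings.** A *threshold formula* has integer variables. Its clauses are disjunctions of literals $y>a$ and $y<a$. A *ring* for slot $s$ is a cyclic sequence of variables $y_1,\dots,y_r$ with the clauses
$$y_j>a\ \vee\ y_{j+1}<a\qquad(\text{all } j,\ \ a=1,3,\dots,2N_s+1),$$
together with one unit clause $y_j>1$ and one unit clause $y_{j'}<2N_s+1$, for any $j,j'$.

**Lemma 2.** *The solutions of a ring are exactly the assignments $y_1=\dots=y_r\in\{2,4,\dots,2N_s\}$.*

For even $a$, the disjunction $y_j>a\vee y_{j+1}<a$ therefore says that $s$ does not take the value $a$. We abbreviate it as $[s\ne a]$.

Put $A=2N+1$. Every threshold formula below has integer thresholds in $[-A,A]$. If it is satisfiable, it has a solution in that range.

### Encoding the Constraints as Points

Let $\varepsilon=1/(2A+1)$. A *drawing* of a threshold formula, with integer radius $R$, consists of the following.

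- A set of *cubes*. Cube $v$ has a center $c_v\in\mathbb Z^\ell$ and an *anchor* $\alpha_v\in\mathbb Z^\ell$ with $\|\alpha_v-c_v\|<R$.
- For each variable $y$, an *owner* cube and a direction $e(y)\in\{\pm e_1,\dots,\pm e_\ell\}$. Variables with the same owner use different coordinates.
- For each clause, a *site* $p\in\mathbb Z^\ell$.

The *clause point* is obtained from the site by adding $\varepsilon a\,e(y)$ once for each coordinate used by a literal $y>a$ or $y<a$. We impose three conditions.

**(D1)** The literals of a clause have distinct owners. For a literal $y>a$ (respectively $y<a$) with owner $v$, the component of $p-c_v$ along $e(y)$ is $R$ (respectively $-R$). All other coordinates of $p-c_v$ have absolute value less than $R$. Two literals of a clause that use the same coordinate have the same direction and threshold.

**(D2)** A clause point is at distance at least $2R$ from the anchor of every cube that owns none of its literals.

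**(D3)** The anchors are pairwise at distance at least $2R$.

**Lemma 3.** *Assume (D1) and (D2). The threshold formula is satisfiable if and only if the anchors and clause points can be split into clusters of diameter at most $2R-2\varepsilon$, one for each cube $v$, with $\alpha_v$ in cluster $v$. If (D3) also holds, every clustering with this many clusters and this diameter has one anchor in each cluster.*

A drawing with at most $k$ cubes thus yields a reclustering instance. Add distant cubes without variables until there are $k$, set every $\delta_i=2R-2\varepsilon$, and start from any $k$-clustering that puts two anchors together.

## Conclusions and Future Work

Under ETH, reclustering with $k\ge5$ clusters and $\ell\ge2$ attributes has exponent $\Theta(\ell k^{1-1/\ell})$. For $\ell\ge16$, a modification budget removes the saving of $k^{1/\ell}$, and exhaustive search is optimal up to a constant factor in the exponent.

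We have not closed the logarithmic gap for four clusters, and we have not determined the exponent of the budgeted problem for fewer than sixteen attributes. Our constants are far from optimized, so the bounds give no useful numerical estimate for small $k$ and $\ell$.

## Appendix

### Proofs of Lemmas 1–3

**Proof of Lemma 1.** Consider independent random vectors in $[0,1]^S$ with listed distributions, whose sum $X$ has expectation at most $\mu$ in every coordinate. Since $2^x\le1+x$ on $[0,1]$, we have $\mathbb E\sum_s2^{X_s}\le S\exp(\mu)$. Using the product bound behind this inequality as an estimator, the method of conditional expectations finds in polynomial time outcomes with $X_s\le2\mu+\log_2S$ for all $s$. We apply this twice.

Let $F_s\in[0,1]^S$ record the probability that each slot lies in $W(s,s')$, for uniform $s'$. For uniform $s$, every coordinate of $F_s$ has expectation at most $\rho$. We can therefore choose homes so that every coordinate of $\sum_C F_{\mathrm{home}(C)}$ is at most $\mu_1=2\rho M+\log_2S$.

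For each Boolean variable, list its clauses cyclically, pairing a lone clause with itself. For each consecutive pair $C,C'$, take a fresh uniform $s'$ and the connected set
$$W(\mathrm{home}(C),s')\cup W(\mathrm{home}(C'),s').$$
Each clause occurs at most six times in these pairs. Each slot thus lies in at most $6\mu_1$ of the sets in expectation. Fix outcomes in which each slot lies in at most $12\mu_1+\log_2S$ sets, and put each variable into $V_s$ for every $s$ in one of its sets. Consecutive sets of a variable share a home, so their union is connected. ∎

**Proof of Lemma 2.** The listed assignments are clearly solutions. Conversely, a ring clause says that $y_{j+1}\ge a$ implies $y_j>a$. The cases $a=1$ and $a=2N_s+1$ spread the two unit bounds around the ring, so all variables lie in $[2,2N_s]$. Taking the largest odd $a\le y_{j+1}$ gives $y_j\ge y_{j+1}$, strictly if $y_{j+1}$ is odd. Going around the ring shows that all values are equal and even. ∎

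**Proof of Lemma 3.** Take a solution in $[-A,A]$. Let $Q_v$ be the open cube of radius $R$ centered at $c_v+\varepsilon\sum y\,e(y)$, summing over the variables of $v$. It contains $\alpha_v$. By (D1) and $2A\varepsilon<1$, it also contains the point of every clause in which $v$ owns a true literal. Assign each clause point to such a cube. All points and centers lie in $\varepsilon\mathbb Z^\ell$, and $R\in\varepsilon\mathbb Z$, so each cluster has diameter at most $2R-2\varepsilon$.

Conversely, cluster $v$ lies in an open cube of radius $R$ centered at $c_v+\varepsilon\xi_v$ for some $\xi_v\in\mathbb Z^\ell$. Give each variable $y$ of $v$ the value $\langle\xi_v,e(y)\rangle$. If a clause point lies in cluster $v$, then $v$ owns one of its literals by (D2). For a literal $y>a$, containment gives $R+\varepsilon(a-y)<R$. For a literal $y<a$, it gives $-R+\varepsilon(a-y)>-R$. In both cases the literal is true.

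Finally, under (D3) no cluster contains two anchors. ∎

### Proof of Theorem (1)

Let $\ell_0$ be a sufficiently large absolute constant. For $k\ge5$ we construct a graph $H$ with a routing of congestion $O(1/\tau)$ and size $(k\ell)^{O(1)}$. We then express agreement on $H$ by a threshold formula and draw it with at most $k$ cubes, in time $(k\ell MN)^{O(1)}$. Since $N=(k\ell)^{O(1)}2^{O(M/\tau)}$, Lemma 3 gives the theorem. The case $k=4$ is treated last.

#### Bounded dimension

Suppose $2\le\ell<\ell_0$. If $k<34\ell+32$, then $\tau=O(1)$, so we may solve the formula by exhaustive search and output a trivial instance. This also covers $k=4$ in these dimensions.

Otherwise let $H$ be the grid $\{0,\dots,m-1\}^\ell$ with $m=\lfloor(k/(34\ell+32))^{1/\ell}\rfloor$. Route from $s$ to $s'$ by correcting the coordinates in order. For uniform endpoints, the $i$-th leg lies on a uniformly random grid line in direction $i$. The congestion is at most $\ell/m^{\ell-1}$, which is $O(1/\tau)$ because $\ell<\ell_0$.

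We use $R=2$. Every cube owns one variable, and its center equals its anchor unless a shift is specified.

**Rings.** Put $L=8\ell+9$ and give slot $z$ the origin
$$\big((4L+8)z_1,\ (4L+8)z_2,\ 8z_3,\dots,8z_\ell\big).$$
Relative to this origin, its anchors lie in the plane of the first two coordinates, at
$$(4t,0),\quad(4L,4t),\quad(4t,4L),\quad(0,4t)\qquad(1\le t\le L-1).$$
Call $t$ the *index* of the anchor. The variables form a ring in counterclockwise order, and each is directed counterclockwise along its side.

The site of a binary ring clause is the midpoint of the two anchors. Centers of index $1$ or $L-1$ are shifted one unit into the square, perpendicular to their side. The unit clause $y>1$ belongs to the anchor $(4L-4,0)$ and has site $(4L-2,0)$. The other unit clause belongs to $(4,0)$ and has site $(2,0)$.

**Edges.** For an edge from $z$ to $z'=z+e_j$ and each $r\in\{0,1\}$, put $t=8j+4(z_j\bmod2)+2r$. Use the right side of the ring of $z$ if $j=1$, its top side if $j=2$, and its bottom side otherwise. Let $\alpha,\alpha'$ be the anchors of indices $t,t+1$ on that side. Then $\alpha+8e_j$ and $\alpha'+8e_j$ are anchors of the ring of $z'$, with the same indices.

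Add a cube anchored at $\alpha+4e_j$, owning a variable $w$ of direction $e_j$. For all values $a$ of $z$ and $b$ of $z'$, add the clauses
$$[z\ne a]\ \vee\ w<(-1)^rf(a)+1,\qquad [z'\ne b]\ \vee\ w>(-1)^rf'(b)-1.$$
The brackets use the two pairs of ring cubes just selected. The sites are $(\alpha+\alpha')/2+2e_j$ and $(\alpha+\alpha')/2+6e_j$. Shift the centers at $\alpha,\alpha'$ by $e_j$, their counterparts in $z'$ by $-e_j$, and the new center by $(\alpha'-\alpha)/4$.

Given ring values $a,b$, a suitable $w$ exists exactly when $(-1)^rf'(b)\le(-1)^rf(a)$. The two choices of $r$ together express agreement. There are at most $4(L-1)+2\ell=34\ell+32$ cubes per slot, hence at most $k$ in all.

**Verification.** On one ring, different choices of an incident edge and $r$ use disjoint pairs of indices, none equal to $1$ or $L-1$. No center is therefore shifted twice. Each site differs from the center of each owner by the required $\pm2$ along its direction and by at most $1$ elsewhere. Two literals share a coordinate only when they belong to consecutive cubes on one side, and then their directions and thresholds agree. This proves (D1).

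The anchors are distinct points of $4\mathbb Z^\ell$, which proves (D3).

A clause point differs from its site by less than $1$, and only in coordinates where the site is $2$ modulo $4$. The points of $4\mathbb Z^\ell$ at distance less than $4$ from it arise by rounding those coordinates up or down. Apart from the anchors of the owners, this produces only corners of a square, interior points of a square, and points $\alpha'+4e_j$. None is an anchor. In the last case, the only anchors between the two rings lie opposite even indices, whereas $\alpha'$ has odd index. This proves (D2).

#### A drawing lemma for large dimension

Now let $\ell\ge\ell_0$. Here each cube must own $\Omega(\ell)$ variables, while all $\ell$ coordinates also serve to position the cubes. Put
$$J=5000,\qquad g=\lceil\ell/J\rceil,\qquad T=41J\cdot72^g.$$
A *layout* is a set of nodes with positions $\pi(u)\in\mathbb Z^\ell$, not necessarily distinct, with two properties.

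**(L1)** At most $T$ nodes, including $u$, are at distance less than $40$ from any node $u$.

**(L2)** Two nodes at distance less than $40$ agree in at least one of any three consecutive coordinates.

Nodes at distance at most $2$ are *close*. There are four or five *roles*, and one cube for each pair of a node and a role.

There are at most $\ell/2$ *tracks*. Each track has an owner role, and each other role is either *upper* or *lower* for it. Every node has one variable on each track, owned by its cube of the owner role. A clause is *admissible* if:

- it has at most four literals, with pairwise close nodes and distinct owner roles;
- for each literal $y>a$, the roles of the other literals are upper for the track of $y$;
- for each literal $y<a$, the roles of the other literals are lower for the track of $y$.

**Lemma 4.** *For $\ell\ge\ell_0$, a formula of admissible clauses has a drawing with these cubes and $R=8$ that satisfies (D1)–(D3). It can be computed in polynomial time.*

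*Proof.* By (L1), we can color the nodes greedily with at most $T$ colors so that distinct nodes at distance less than $40$ get different colors. The *type* of a cube is its color together with its role.

Give each type a word in $\{-1,+1\}^h$ with the following property. For any type and any set of at most four other types, some position has $+1$ for the first and $-1$ for all the others. There are fewer than $(5T)^5$ requirements, and a random position meets each with probability at least $1/32$. Choosing positions one at a time by conditional expectations meets them all with $h\le\lceil160\ln(5T)\rceil$. This takes time polynomial in $\ell$ and the number of types in use. Moreover,
$$3h\le0.42\,\ell+O(1)\le\ell/2.$$

Reserve three consecutive *address* coordinates for each position of the words, and one further coordinate for each track. The center and anchor of a cube at node $u$ have the following offsets from $\pi(u)$.

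| Coordinate | Center | Anchor |
|---|---|---|
| Address, where the cube's letter is $\theta$ | $4\theta$ | $8\theta$ |
| Track for which its role is owner, upper, lower | $0,\ +4,\ -4$ | $0$ |
| Unused | $0$ | $0$ |

For each clause fix one of its nodes $u$, and define coordinate $i$ of its site as follows.

- In an address coordinate where all owners have letter $-1$, use $\pi(u)_i-8$.
- In the track coordinate of a literal at node $w$, use $\pi(w)_i+8$ for $y>a$ and $\pi(w)_i-8$ for $y<a$.
- In every other coordinate, use $\pi(u)_i$.

The literals have distinct owner roles and hence distinct tracks. In an owner's own track coordinate, the site differs from its center by the required $\pm8$. Elsewhere the difference is at most $4+2<8$, by admissibility. This proves (D1).

For (D2), consider a non-owner cube at a node $u'$. The clause point is within $11$ of $\pi(u)$, and the anchor is within $8$ of $\pi(u')$. If $\|\pi(u)-\pi(u')\|\ge35$, they are at least $16$ apart.

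Otherwise $u'$ is at distance less than $40$ from every node of the clause, so the cube's type differs from the types of all owners. Some position of the words has $+1$ for this cube and $-1$ for all owners. By (L2), $\pi(u)$ and $\pi(u')$ agree in one of the three coordinates of that position. In that coordinate the anchor and the clause point differ by exactly $16$.

The same two cases, applied to two anchors, prove (D3). ∎

#### Five cubes per node

Let $q=\lfloor\ell/12\rfloor$. Given a layout, the slots of $H$ are the pairs $(u,i)$ with $1\le i\le q$. Distinct slots are adjacent when their nodes are close, which includes slots at the same node. For each $i$ introduce six tracks.

| Track | $x_1$ | $x_2$ | $x_3$ | $y_1$ | $y_2$ | $y_3$ |
|---|---|---|---|---|---|---|
| Owner role | 1 | 2 | 3 | 4 | 5 | 3 |
| Upper roles | 2, 4, 5 | 3 | 1 | 1, 2, 5 | 3 | 4 |

Each slot $s$ has two rings, $(x_1^s,x_2^s,x_3^s)$ and $(y_1^s,y_2^s,y_3^s)$. Whenever $s,s'$ are equal or adjacent and their values $a,b$ disagree, add the clause
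$$x_1^s>a\ \vee\ x_2^s<a\ \vee\ y_1^{s'}>b\ \vee\ y_2^{s'}<b.$$
The clauses with $s=s'$ make the two rings of a slot equal. The others express agreement on $H$. By the table, all these clauses and all ring clauses are admissible, so Lemma 4 applies.

It remains to find a layout with at most $k/5$ nodes for which $H$ has a routing of congestion $O(1/\tau)$.

#### The layout and its routing

Put $K_0=41J\,2^g$. If $k<5K_0$, place $K=\lfloor k/5\rfloor$ nodes at the origin. Then (L1) and (L2) hold and $H$ is complete. The routing $W(s,s')=\{s,s'\}$ has congestion at most $2/(Kq)=O(1/(k\ell))$, which suffices.

Otherwise let $\nu$ be the largest integer with $5K_02^\nu\le k$, and put
$$m=2^{\lfloor\nu/\ell\rfloor+1}\le2k^{1/\ell}.$$
Choose powers of two $m_1,\dots,m_\ell\le m$ with product $2^\nu$. Add dummy coordinates $\ell<d\le Jg$ with $m_d=1$. The *hubs* are the elements of $\prod_d\mathbb Z_{m_d}$. Split the $Jg$ coordinates by their residues modulo $J$ into groups $G_1,\dots,G_J$ of size $g$.

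**Nodes.** Map $\mathbb Z_{m_d}$ bijectively to $\{0,\dots,m_d-1\}$ in the order $0,2,4,\dots,5,3,1$. Cyclic neighbors then have images at most $2$ apart. Doing this in the first $\ell$ coordinates gives an injection $\varphi$ from the hubs to $\mathbb Z^\ell$.

A *wire* is a triple $(z,j,\sigma)$, where $z$ is a hub and $\sigma$ is a 0/1 vector supported on $G_j$. It leads from $z$ to $z+\sigma$; loops and parallel wires are kept. Each wire has $41$ nodes of its own, at positions
$$(40-t)\varphi(z)+t\,\varphi(z+\sigma),\qquad t=0,\dots,40.$$
Consecutive nodes of a wire are close, and all end nodes at one hub have the same position. With $E$ wires, the number of nodes is $K=41E=K_02^\nu$, so $k/10<K\le k/5$.

Outside the group of its wire, every coordinate of a node is a multiple of $40$. Two nodes at distance less than $40$ therefore agree outside two groups. Three consecutive coordinates lie in three different groups, which proves (L2).

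For (L1), fix $u$ and count the nodes at distance less than $40$ from it. There are $K_0$ choices of $j,\sigma,t$. Such a node is within $80$ of $40\varphi(z)$, so each coordinate of $\varphi(z)$ has at most six possibilities. Outside $G_j$ and the group of $u$, it has only one. The total is at most $K_06^{2g}=T$.

**Routing.** Let $s=(u,i)$ and $s'=(u',i')$, and let $z,z'$ be the starting hubs of the wires of $u,u'$. Independently for each coordinate $d\le Jg$, choose $w_d$ uniformly among the integers in $[0,m-1]$ congruent to $z'_d-z_d$ modulo $m_d$. By a fair coin, declare $d$ *active* either in the first $w_d$ or in the last $w_d$ of the rounds $1,\dots,m-1$.

Start at $z$. In each round, for $j=1,\dots,J$, follow the wire of group $j$ whose vector $\sigma$ marks the active coordinates of $G_j$. This walk ends at $z'$. Let $W(s,s')$ consist of $s'$ and all slots with second component $i$ on the traversed wires and on the wires of $u$ and $u'$. This set is connected and contains $s$.

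Now let $s,s'$ be independent and uniform. Since $m_d$ divides $m$, the hub $z$, the number $i$, all $w_d$ and all coins are independent and uniform. Coordinate $d$ is active in round $t$ with probability
$$\frac12\cdot\frac{m-t}{m}+\frac12\cdot\frac tm=\frac12 .$$
At every step, $\sigma$ is therefore uniform on its group. The current hub is $z$ plus a vector independent of $z$, so it is uniform and independent of $\sigma$. Thus the wire of group $j$ used in any round is uniform among the $E/J$ wires of that group, independently of $i$. The wires of $u$ and $u'$ are uniform among all wires and also independent of $i$. Hence
$$\rho\le\frac{(m-1)J+2}{Eq}+\frac1{Kq}=O\!\left(\frac m{k\ell}\right)=O(1/\tau).$$

For each pair of slots there are at most $(2m)^{Jg}\le16^\ell k^2$ outcomes, as $Jg\le2\ell$. This is $k^{O(1)}$ because $2^g\le k$. The routing can therefore be listed within the time bound, which completes the proof for $k\ge5$.

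#### Four clusters

Let $\ell\ge\ell_0$, and take the largest $d$ with $(11d+3)2^d\le\ell/2$. Then $2^d=\Omega(\ell/\log\ell)$.

Let $H$ be the butterfly graph. Its slots are pairs $(z,t)$ with row $z\in\{0,1\}^d$ and level $0\le t\le d$, and $(z,t-1)$ is adjacent to $(z,t)$ and $(z\oplus e_t,t)$. For slots in rows $z$ and $z'$, let $W$ consist of both rows and the unique level-increasing path from $(z,0)$ to $(z',d)$. For uniform endpoints, this path is in a uniform row at each level. Thus $\rho\le3/2^d$.

Use a layout with one node and four roles. Each slot gets a ring on three tracks of its own. For each edge $ss'$, with $s$ on an even level, and each $r\in\{0,1\}$, add two tracks $w,w'$.

| Tracks | Owner roles | Upper roles |
|---|---|---|
| $x_1,x_2,x_3$ on an even level | $1,2,3$ | $\{2,4\},\{3\},\{1\}$ |
| $x_1,x_2,x_3$ on an odd level | $1,2,4$ | $\{2,3\},\{4\},\{1\}$ |
| $w,w'$ | $4,3$ | $\{3\},\{1,2\}$ |

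There are $3(d+1)2^d+8d\,2^d\le\ell/2$ tracks. For all values $a,b$ and all odd $c$ with $|c|\le A$, add
$$x_1^s>a\ \vee\ x_2^s<a\ \vee\ w<(-1)^rf(a)+1,$$
$$w>c\ \vee\ w'<c,$$
$$x_1^{s'}>b\ \vee\ x_2^{s'}<b\ \vee\ w'>(-1)^rf'(b)-1.$$
All clauses are admissible by the table.

For ring values $a,b$, the choice $c=(-1)^rf'(b)-1$ gives $(-1)^rf'(b)\le w\le(-1)^rf(a)$. The two choices of $r$ force agreement. Conversely, if the values agree, then $w=w'=(-1)^rf(a)$ satisfies the clauses, since $f(a)$ is even. Lemmas 4 and 3 finish the proof. ∎

### Proof of Theorem (2)

Rescale so that all $\delta_i=1$. Since clusters can be split, the instance is feasible exactly when at most $k$ closed unit cubes cover the points. Each cube can be slid until every coordinate of its lower corner occurs in the data. This leaves at most $n^\ell$ *candidate* cubes.

Fix a cover by candidates of minimum size. Label each cube $Q$ by $\lambda(Q)=\lfloor c/2\rfloor\in\mathbb Z^\ell$, where $c$ is its lower corner. Cubes with equal labels lie in one cube of side $3$, so by minimality each label occurs at most $3^\ell$ times. Join two cubes if their labels are at distance at most $1$. In particular, two cubes are joined if they contain points at distance at most $1$.

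Recall that the empty graph has treedepth $0$, and a disconnected graph has the largest treedepth of its components. A connected graph has treedepth one more than the least treedepth obtainable by deleting a vertex.

**Claim.** *Any $\kappa$ cubes of the cover induce a graph of treedepth at most $200\kappa^{1-1/\ell}$.*

We use induction on $\kappa$. For $\kappa\ge1$ put $\gamma=100\kappa^{-1/\ell}$. If $\gamma\ge1$, the trivial bound $\kappa$ suffices. Otherwise we show that some coordinate $i$ and integer $t$ satisfy
$$w:=\min\big(\#\{\lambda_i\le t\},\#\{\lambda_i\ge t\}\big)\ge1\quad\text{and}\quad\#\{\lambda_i=t\}\le\gamma w.$$

Suppose not, and let $t_i$ be an integer median of the values $\lambda_i$. For every $t>t_i$ we then have $\#\{\lambda_i\ge t+1\}\le(1-\gamma)\#\{\lambda_i\ge t\}$, and symmetrically below the median. Summing both tails gives $\sum_Q|\lambda_i(Q)-t_i|\le\kappa/\gamma$.

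By Markov's inequality, at least $\kappa/2$ cubes have labels within $L_1$-distance $2\ell/\gamma$ of $(t_1,\dots,t_\ell)$. The number of integer points in that ball is at most
$$e^{2\ell}\Big(\sum_{t\in\mathbb Z}e^{-\gamma|t|}\Big)^\ell\le(3e^2/\gamma)^\ell .$$
Hence $\kappa/2\le(9e^2/\gamma)^\ell<0.67^\ell\kappa$, which is impossible for $\ell\ge2$.

Deleting the cubes with $\lambda_i=t$ leaves two parts with no edges between them, each of size at most $\kappa-w$. By induction and concavity, the treedepth is at most
$$\gamma w+200(\kappa-w)^{1-1/\ell}\le\gamma w+200\kappa^{1-1/\ell}-200(1-1/\ell)\kappa^{-1/\ell}w\le200\kappa^{1-1/\ell}.$$
This proves the claim.

**Algorithm.** Define $\mathrm{Cover}(P',r)$ to be $0$ if $P'$ is empty, and otherwise $\infty$ if $r=0$. In all other cases, split $P'$ into the components of the graph joining points at distance at most $1$, and return
$$\sum_{\text{components }X}\ \min_{\text{candidates }Q}\big(1+\mathrm{Cover}(X\setminus Q,\,r-1)\big).$$
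A finite value $x$ certifies a cover by at most $x$ cubes.

Conversely, suppose a subfamily $\mathcal F$ of the fixed cover covers $P'$ and has treedepth at most $r$. We show $\mathrm{Cover}(P',r)\le|\mathcal F|$ by induction on $r$. Each cube meets at most one component, and the cubes of $\mathcal F$ meeting a given component induce a connected graph. Deleting a suitable one of them leaves treedepth at most $r-1$. Choosing that cube in the minimum gives the inequality.

It therefore suffices to run the procedure on all points with $r=\lfloor200k^{1-1/\ell}\rfloor$ and compare the result with $k$. The sets at recursion depth $j$ have total size at most $n^{1+j\ell}$. The running time is $n^{200\tau}|I|^{O(1)}$. ∎

### Proof of Corollary (1)

By the Sparsification Lemma (Impagliazzo, Paturi, and Zane 2001), ETH gives an $\eta>0$ such that 3-SAT with $M$ clauses cannot be solved in time $2^{\eta M}$ times any polynomial in $M$.

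Let $\beta$ be the absolute constant in the term $2^{O(M/\tau)}$ of Theorem (1). Fix $k\ge5$ and $\ell\ge2$. An $O(|I|^x)$ algorithm with $x\ge1$ would solve 3-SAT in time $2^{\beta xM/\tau}$ times a polynomial. Hence $x\ge\eta\tau/\beta$. The case $k=4$ is identical with $\ell/\log\ell$ in place of $\tau$. Theorem (2) gives the upper bounds. ∎

### Proof of Theorem (3)

**Upper bound.** Try all of the at most $n^{k\ell}$ ways to give each numbered cluster a candidate cube. If the cubes cover the data, keep each object that lies in its own cluster's cube, and move each other object to a cube containing it. While a cluster is empty, return one of its original objects to it. This preserves the diameter bounds and lowers the number of moves. The best outcome is an optimal modification.

**Lower bound.** Take nodes $1,\dots,K$ at the origin, where $K=\lfloor k/5\rfloor$, with $q=\lfloor(\ell-10)/6\rfloor\ge1$ slots per node. The graph $H$ is complete, so $\rho\le2/(Kq)=O(1/(k\ell))$. Use the formula with five cubes per node from the proof of Theorem (1).

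We draw it with $R=8K$, satisfying only (D1) and (D2). Define the $6q$ track coordinates as in Lemma 4, with all offsets multiplied by $K$. Replace the address coordinates by two coordinates for each role $r$, defined as follows.

- Cube $(u,r)$ has center $(2u,-2u)$ and anchor $(2u,-2u)+(R-1,R-1)$.
- Cubes of other roles have center and anchor $(-R,-R)$.
- A clause has site $(2u,-2u)-(R-1,R-1)$, where $(u,r)$ is its owner of role $r$. If it has no such owner, take $u=0$.

Unused coordinates are zero.

In these two coordinates, the site is within $R-1$ of the center of its owner of role $r$, and within $2K+1<R$ of the centers of its other owners. Together with the track coordinates, this gives (D1). A non-owner $(u',r)$ has $u'\ne u$, so its anchor differs from the clause point by $2R-2+2|u'-u|\ge2R$ in one of the two coordinates. This gives (D2). Add distant cubes until there are $k$.

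Let the budget $B$ be the number of clause points. Initially, cluster $v$ contains $B+1$ copies of $\alpha_v$, and all clause points are in the first cluster. Set every $\delta_i=2R-2\varepsilon$.

After at most $B$ moves, each cluster $v$ still contains a copy of $\alpha_v$. By Lemma 3, a feasible modification therefore implies satisfiability. Conversely, if the formula is satisfiable, the clustering of Lemma 3 moves only clause points and stays within the budget.

The reduction takes time $(k\ell M)^{O(1)}2^{O(M/(k\ell))}$. The argument for Corollary (1) now gives exponent $\Omega(k\ell)$. ∎
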